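# A Direct Proof of the Extended SRG Stability Theorem for SISO Lur'e Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a proper real rational SISO plant, possibly unstable, in feedback with a causal nonlinearity whose *Scaled Relative Graph* (SRG) lies in a bounded set $\Phi$ that is star-shaped about a real point. Krebbekx, Tóth and Das proved, under a chord condition, that the loop is well-posed with incremental $L_2$-gain at most $1/r$ if the inverted extended SRG of the plant stays at distance $r>0$ from $-\Phi$. We give a short, self-contained proof that also removes the chord condition. It uses neither the SRG interconnection rules nor the characterization of the SRG of a linear system. Their two theorems on controlled loops become special cases, given a product inclusion that the original proofs also use. The gain bounds in their generalized circle criterion are derived without SRGs.

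## 1 Introduction

The Nyquist criterion decides the stability of a *Linear Time-Invariant* (LTI) loop from a curve in the complex plane. The SRG [3] carries this kind of reasoning over to nonlinear operators, where separation of two planar sets certifies stability and bounds the gain [4,5]. For unstable plants, Krebbekx, Tóth and Das [1,2] added the encirclement data of the Nyquist criterion to the SRG. The main theorem about this *extended SRG* is the Lur'e theorem in [1, Sec. 4.2], which first appeared as [2, Thm. 5].

The existing proof is a reduction to earlier theory. After a loop shift, it applies the SRG separation theorem of [4,5]. That theorem rests on the inversion and sum rules of [3], the latter requiring a chord property, and on a homotopy theorem. The plant enters through the exact description of the SRG of a stable LTI system [4, Thm. 4]. Causality is obtained from a result on operator algebras [6, Thm. 2.11].

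Other separation theorems do not give the full statement. Chen, Khong and Sepulchre removed the chord property [7] and admitted unbounded operators [7,8], but they assume well-posedness and do not state the bound $1/r$. The extended SRG was identified with the hard SRG in [9], where well-posedness is inherited from the theorem considered here. The chord property is still the usual means of extracting explicit gain bounds [10].

In this paper, we prove the theorem directly. The contributions are the following.

- *Lur'e systems* (Theorem 3): we prove the full statement, without the chord property. One Plancherel identity and one triangle inequality replace the SRG theory. The return difference then factors into operators that are visibly causally invertible.
- *Controlled systems* (Corollary 4): both companion theorems of [1] follow by substitution, provided that the SRG product inclusion holds. It does hold when the nonlinearity is bounded by a disk centered on the real axis.
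- *Circle criterion* (Proposition 5): for static sector-bounded nonlinearities, we obtain the two gain bounds of [1] without SRGs or hyperbolic geometry.

Several ingredients are borrowed. The loop shift is that of [1,2]. Raising the feedback in small steps is the classical continuation method, used for stability in [14] and in incremental form in [5]. The decomposition in Lemma 1 also underlies the sum rule, see [3] and [5, Lem. 4]. Hyperbolic arcs are straightened in [4,11,12] by the Beltrami–Klein map, and we use its parabolic version, familiar from the Davis–Wielandt shell [13]. The simplification comes from noticing that only a lower bound on a norm is needed, so that no closed-loop SRG has to be enclosed.

Section 2 fixes the definitions, Section 3 contains the proof, Section 4 treats the companion results, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Signals, Systems and Stability

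Let $L_2$ be the real Hilbert space of square-integrable signals on $[0,\infty)$, let $P_t$ be truncation at time $t$, and let $L_{2\mathrm e}$ consist of the signals whose truncations all lie in $L_2$. An operator $R$ is *causal* if $P_tR=P_tRP_t$ for all $t$. A causal $R:L_2\to L_2$ extends to $L_{2\mathrm e}$ by $P_tR_{\mathrm e}:=P_tRP_t$, and extension respects sums and compositions. We write $\gamma$ for the $L_2$-gain and $\Gamma$ for the incremental gain, i.e., the Lipschitz constant.

A proper $G\in\mathbb R(s)$ acts causally on $L_{2\mathrm e}$ from zero initial state, and this action is denoted $G_{\mathrm e}$. We write $(u,y)\in G$ if $u,y\in L_2$ and $y=G_{\mathrm e}u$. Such pairs satisfy
$$\hat y(j\omega)=G(j\omega)\hat u(j\omega)\quad\text{for almost all }\omega. \tag{1}$$
To see this, write $G=N/D$ with $N,D$ in the set $RH_\infty$ of proper stable rational functions, and take Fourier transforms in $Dy=Nu$.

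For causal $\phi:L_2\to L_2$, the closed loop of the Lur'e system is the relation
$$T=(G^{-1}+\phi)^{-1}:=\{(u+\phi(y),\,y)\mid (u,y)\in G\}.$$
As in [1], the loop is *well-posed* if $I+\phi_{\mathrm e}G_{\mathrm e}$ has a causal inverse on $L_{2\mathrm e}$.

### 2.2 Scaled Relative Graphs

For $y,v\in L_2$ with $y\ne0$, write $v=ay+v_\perp$ with $v_\perp\perp y$, and set
$$\zeta(y,v):=a+j\frac{\|v_\perp\|}{\|y\|}=\frac{\|v\|}{\|y\|}e^{j\angle(y,v)}.$$
The first expression gives
$$\zeta(y,\,by+\tau v)=b+\tau\zeta(y,v)\qquad(b\in\mathbb R,\ \tau\ge0), \tag{2}$$
and the second gives $\zeta(y,u)=1/\overline{\zeta(u,y)}$ for nonzero $u,y$. The set $\operatorname{SRG}(\phi)$ consists of the numbers $\zeta(y_1-y_2,\phi(y_1)-\phi(y_2))$ with $y_1\ne y_2$, together with their conjugates. Sets are inverted by $z\mapsto1/\bar z$, with $0\mapsto\infty$.

A set $\Phi\subseteq\mathbb C$ is *inflatable with center* $\kappa\in\Phi\cap\mathbb R$ if it is bounded and $\kappa+\tau(\Phi-\kappa)\subseteq\Phi$ for all $\tau\in[0,1]$.

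### 2.3 The Extended SRG

A subset of the closed upper half-plane is *h-convex* if, with any two points, it contains the arc joining them along a circle centered on $\mathbb R$ or along a vertical line. Let $\operatorname{Nyq}(G)$ be the set of finite values $G(j\omega)$, $\omega\in\mathbb R$. Its hull $\operatorname{hco}(\operatorname{Nyq}(G))$ is the smallest h-convex set containing the upper half of $\operatorname{Nyq}(G)$, together with the mirror image of that set.

Let $n_{\mathrm p}$ count the poles of $G$ with positive real part. Let $N_G(z)$ count the clockwise encirclements of $z$ by the image of the Nyquist contour, indented so as to exclude imaginary poles. The *extended SRG* [1] is
$$\operatorname{SRG}'(G):=\operatorname{hco}(\operatorname{Nyq}(G))\cup\{z\notin\operatorname{Nyq}(G)\mid N_G(z)+n_{\mathrm p}>0\}.$$
We denote its closure in $\mathbb C$ by $S_G$. Adjoining $\infty$ to $\operatorname{Nyq}(G)$ at imaginary poles only strengthens the hypothesis of Theorem 3, so that convention is covered as well.

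## 3 The Extended SRG and Lur'e Systems

### 3.1 Two Elementary Facts

The first lemma takes the place of the sum rule.

**Lemma 1.** *For $u,v,y\in L_2$ with $y\neq0$,*
$$\|u+v\|\ge\big|\zeta(y,u)+\overline{\zeta(y,v)}\big|\,\|y\|.$$

*Proof.* Write $u=ay+u_\perp$ and $v=by+v_\perp$. Then
$$\|u+v\|^2=(a+b)^2\|y\|^2+\|u_\perp+v_\perp\|^2\ge(a+b)^2\|y\|^2+(\|u_\perp\|-\|v_\perp\|)^2.\qquad\square$$

The second lemma is all that we need to know about the plant.

**Lemma 2.** *Let $G\in\mathbb R(s)$ be proper.*

*a. If $\operatorname{Re}s>0$ and $s$ is not a pole, then $G(s)\in S_G$.*

*b. If $(u,y)\in G$ and $u\neq0$, then $\zeta(u,y)\in S_G$.*

*Proof.* a. We may assume that $z=G(s)$ is outside the closure of $\operatorname{Nyq}(G)$. By the argument principle, $N_G(z)+n_{\mathrm p}$ is then the number of zeros of $G-z$ in the open right half-plane. It is positive, because $s$ is such a zero.

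b. The map $\beta(z):=(\operatorname{Re}z,|z|^2)$ satisfies $\beta(\bar z)=\beta(z)$, and it is a homeomorphism of the closed upper half-plane onto $\{(a,b)\mid b\ge a^2\}$. It sends vertical lines, and circles centered on $\mathbb R$, into straight lines. Hence $\beta(\operatorname{hco}(\operatorname{Nyq}(G)))$ is convex, and so is its closure $C$. By (1) and Plancherel's theorem,
$$\beta(\zeta(u,y))=\frac{(\langle u,y\rangle,\|y\|^2)}{\|u\|^2}=\int_{\mathbb R}\beta(G(j\omega))\,\frac{|\hat u(j\omega)|^2\,d\omega}{2\pi\|u\|^2}.$$
This is an average of points of the closed convex set $C$, so it lies in $C$. Now apply $\beta^{-1}$. $\square$

### 3.2 Stability Analysis

The following is the Lur'e theorem of [1], with the chord hypothesis deleted.

**Theorem 3.** *Let $G\in\mathbb R(s)$ be proper, let $\phi:L_2\to L_2$ be causal, and let $\Phi\supseteq\operatorname{SRG}(\phi)$ be inflatable. If*
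$$\operatorname{dist}(\operatorname{SRG}'(G)^{-1},-\Phi)\ge r>0,$$
*then $T=(G^{-1}+\phi)^{-1}$ is a causal operator with $\operatorname{dom}(T)=L_2$ and $\Gamma(T)\le1/r$, and the loop is well-posed.*

*Proof.* Clearing denominators in the hypothesis and taking limits gives
$$|1+p\bar z|\ge r|z|\qquad\text{for all }z\in S_G,\ p\in\Phi. \tag{3}$$
Let $\kappa$ be a center of $\Phi$, and put $\psi:=\phi-\kappa I$. By (2), $\Gamma(\psi)\le M:=\sup_{p\in\Phi}|p-\kappa|<\infty$.

*Step 1: the shifted plant.* By Lemma 2a and (3) with $p=\kappa$, we have $|1+\kappa G(s)|\ge r|G(s)|$ in the open right half-plane, away from poles. Thus $\tilde G:=G/(1+\kappa G)$ is well defined and bounded there, so $\tilde G\in RH_\infty$. Since $(1+\kappa G)(1-\kappa\tilde G)=1$, the pairs $(u,y)\in G$ are exactly
$$(u,y)=(x-\kappa\tilde Gx,\ \tilde Gx),\qquad x\in L_2. \tag{4}$$

*Step 2: the estimate.* For $\tau\in[0,1]$, define the causal operator $F_\tau:=I+\tau\psi\tilde G$ on $L_2$. We claim that
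$$r\,\|\tilde Gx_1-\tilde Gx_2\|\le\|F_\tau x_1-F_\tau x_2\|\qquad(x_1,x_2\in L_2). \tag{5}$$
Let $y_i=\tilde Gx_i$, and let $(u,y)$ be the pair (4) for $x=x_1-x_2$. We may assume $y\ne0$, and then $u\neq 0$. We have
$$F_\tau x_1-F_\tau x_2=u+v,\qquad v:=\kappa y+\tau\big(\phi(y_1)-\phi(y_2)-\kappa y\big).$$
By (2), the number $p:=\overline{\zeta(y,v)}$ lies in $\kappa+\tau(\operatorname{SRG}(\phi)-\kappa)\subseteq\Phi$. By Lemma 2b, $z:=\zeta(u,y)$ lies in $S_G$. Lemma 1 and (3) give $\|u+v\|\ge|1/\bar z+p|\,\|y\|\ge r\|y\|$, which is (5).

*Step 3: inversion.* Fix an integer $n>M/r$. Suppose that $F_\tau$ has a causal inverse on $L_2$, as is the case for $\tau=0$, and that $\tau+1/n\le1$. Then
$$F_{\tau+1/n}=(I+Q)F_\tau,\qquad Q:=\tfrac1n\,\psi\,\tilde G F_\tau^{-1},$$
where $Q$ is causal and $\Gamma(Q)\le M/(nr)<1$ by (5). By Banach's fixed point theorem, $I+Q$ is bijective, and its inverse is the pointwise limit of the operators $X_0=I$, $X_{m+1}=I-QX_m$. Each $X_m$ is causal, hence so is the limit. After $n$ steps, $F_1$ has a causal inverse.

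*Step 4: the closed loop.* In the parametrization (4), $u+\phi(y)=F_1x$. Hence $T=\tilde GF_1^{-1}$ is causal and defined on all of $L_2$, and $\Gamma(T)\le1/r$ by (5). Finally,
$$I+\phi_{\mathrm e}G_{\mathrm e}=(F_1)_{\mathrm e}\,(I+\kappa G_{\mathrm e})$$
has the causal inverse $(I-\kappa\tilde G_{\mathrm e})(F_1^{-1})_{\mathrm e}$. $\square$

**Remark.** The proof covers $\kappa=0$, imaginary poles and direct feedthrough with no case distinction. It never uses the SRG of $\tilde G$, nor the invariance of h-convexity under inversion. The chord property disappears because Lemma 1 needs only the smallest possible size of the component of $u+v$ orthogonal to $y$, whereas the sum rule must account for every possible size.

## 4 Further Interconnections and the Circle Criterion

### 4.1 Controlled Systems

**Corollary 4.** *Let $L_0\in\mathbb R(s)$ be proper, let $H:L_2\to L_2$ be causal, and let $\Psi\supseteq\operatorname{SRG}(H)$ be inflatable with center $0$. If*
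$$\operatorname{dist}(1+\operatorname{SRG}'(L_0)^{-1},-\Psi)\ge r>0,$$
*then $T=(I+L_0^{-1}+H)^{-1}$ has $\operatorname{dom}(T)=L_2$ and $\Gamma(T)\le1/r$, and the loop of $L_0$ with $I+H$ is well-posed.*

*Proof.* Apply Theorem 3 to the plant $L_0$, the nonlinearity $I+H$ and the set $1+\Psi$. $\square$

With $\phi,\Phi,\kappa,\psi$ as above, the two other interconnections of [1] correspond to the following data.

| System | Standing assumption | $L_0$ | $H$ | $\Psi$ |
|---|---|---|---|---|
| Controlled Lur'e plant | $K^{-1}\in RH_\infty$ | $GK/(1+\kappa G)$ | $K^{-1}\psi$ | $\operatorname{SRG}(K^{-1})(\Phi-\kappa)$ |
| LTI plant, Lur'e controller | $G^{-1}\in RH_\infty$ | $GK/(1+\kappa K)$ | $\psi G^{-1}$ | $(\Phi-\kappa)\operatorname{SRG}(G^{-1})$ |

In both rows, $\Psi$ is inflatable with center $0$. Corollary 4 therefore yields the corresponding theorem of [1], without its chord hypothesis, whenever $\operatorname{SRG}(H)\subseteq\Psi$.

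The proofs in [1] use this inclusion too, although it is not listed among the hypotheses there. By the product rule [3, Thm. 7], it holds if one of the two factors of $\Psi$ has an *arc property*. This means that the factor contains the right-hand origin-centered arc from $z$ to $\bar z$ for each of its points $z$, or the left-hand arc for each of its points. Every disk centered on $\mathbb R$ qualifies. We make no claim about these two interconnections when the inclusion fails.

### 4.2 The Generalized Circle Criterion

For sector-bounded nonlinearities, Plancherel's theorem alone gives the gain bounds. Let $D$ be the closed disk with diameter $[k_1,k_2]$, where $k_1<k_2$.

**Proposition 5.** *Let $G\in\mathbb R(s)$ be proper, and let $\phi$ be static with $\phi(0)=0$ and $k_1\le\phi(x)/x\le k_2$ for $x\ne0$. Then the relations $T_1=(G^{-1}+\phi)^{-1}$ and $T_2=(\phi^{-1}+G)^{-1}$ on $L_2$ satisfy $\gamma(T_i)\le1/r_i$, where*
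$$r_1=\operatorname{dist}(\operatorname{Nyq}(G)^{-1},-D),\qquad r_2=\operatorname{dist}(\operatorname{Nyq}(G),-D^{-1}).$$

*Proof.* We may assume $0<r_i<\infty$. For $T_1$, let $w=u+\phi(y)$ with $(u,y)\in G$, and let $c$ and $\rho$ be the center and radius of $D$. On the imaginary axis, $|1+cG|\ge(\rho+r_1)|G|$, so (1) gives $\|u+cy\|\ge(\rho+r_1)\|y\|$. The sector condition gives $\|\phi(y)-cy\|\le\rho\|y\|$. Hence $\|w\|\ge r_1\|y\|$.

For $T_2$, let $w=x+y$ with $u=\phi(x)$ and $(u,y)\in G$. We must show that $\|w\|\ge r_2\|u\|$. The sector condition reads $(u-k_1x)(u-k_2x)\le0$ pointwise.

If $k_1k_2\ne0$, put $c'=\frac12(1/k_1+1/k_2)$ and $\rho'=\frac12|1/k_1-1/k_2|$, so that
$$(x-c'u)^2-\rho'^2u^2=\frac{(u-k_1x)(u-k_2x)}{k_1k_2}.$$

- If $k_1k_2>0$, then $\|x-c'u\|\le\rho'\|u\|$. The set $-D^{-1}$ is the disk $|z+c'|\le\rho'$, so (1) gives $\|y+c'u\|\ge(\rho'+r_2)\|u\|$.
- If $k_1k_2<0$, then $\|x-c'u\|\ge\rho'\|u\|$. The set $-D^{-1}$ is the exterior $|z+c'|\ge\rho'$, so (1) gives $\|y+c'u\|\le(\rho'-r_2)\|u\|$.

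In both cases, the triangle inequality applied to $w=(x-c'u)+(y+c'u)$ proves the claim.

If $k_1=0$, then $\langle x,u\rangle\ge\|u\|^2/k_2$ and $\operatorname{Re}G(j\omega)\ge r_2-1/k_2$. Therefore $\langle w,u\rangle\ge r_2\|u\|^2$, and the Cauchy–Schwarz inequality applies. The case $k_2=0$ follows by changing the signs of $G$ and $\phi$. $\square$

The generalized circle criterion in [1, Sec. 4.3] consists of these bounds and the assertion that $T_i:L_2\to L_2$. That assertion is the conclusion of the classical circle criterion [15, Thm. V.2.10], whose conditions are assumed in [1], and it needs no new proof.

## 5 Conclusion

For a proper rational SISO plant and a causal nonlinearity with an inflatable SRG bound, separation from the inverted extended SRG gives well-posedness and the incremental gain bound $1/r$, with no chord condition. The proof uses only two properties of the extended SRG. Its closure contains the values of $G$ in the right half-plane, which makes the shifted plant stable. Its closure also contains the weighted averages of Lemma 2b, which give the gain estimate. Repeated contraction then supplies existence, uniqueness and causality together.
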